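# NEARLY TIGHT CONDITIONAL LOWER BOUNDS FOR TOOL MODULE DESIGN WHEN FEW MODULES SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract** Hirabayashi, Suzuki and Tsuchiya proposed to group the parts processed on an NC machine tool by repeatedly designing an optimal tool module with a branch and bound method. If $r$ modules suffice for $n$ parts, their procedure uses at most $r\ln n+1$ modules. This paper examines how much of this guarantee can be kept in polynomial time. For each fixed $r\ge2$, a simple algorithm is shown to use $O(n^{1-1/r})$ modules. No polynomial time algorithm can guarantee $n^{1-1/r}/(\log n)^{13}$ modules, unless 3SAT with $L$ clauses has a randomized algorithm running in time $2^{O(L^{0.99})}$. More generally, suppose that $r$ modules process all but $s$ parts. Under the same assumption, the best guarantee for the number of parts processed by one module is $(n/(s+1))^{1/r}$, up to a polylogarithmic factor. In the lower bounds the magazine size is a part of the input, and the number of tools may be quasi-polynomial in $n$.

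## 1. Introduction

The magazine of a numerically controlled (NC) machine tool holds only $k$ cutting tools, and the machine stands idle while they are exchanged. Hirabayashi, Suzuki and Tsuchiya [8] called a set of at most $k$ tools a *tool module*, and posed two problems for $n$ parts and $m$ tools. The *optimal parts grouping problem* (OPGP) asks for the fewest modules which together process all parts. The *optimal tool module design problem* (OTMP) asks for one module which processes the most profitable set of parts. They solved the OTMP by branch and bound. They proposed to use it for the OPGP, either by repeatedly removing the parts of an optimal module or by generating the columns of a set covering problem.

The first proposal has a good guarantee. If $r$ modules suffice, then an optimal module for unit profits processes at least a fraction $1/r$ of the remaining parts. Hence at most $r\ln n+1$ modules are used. However, the branch and bound method may take exponential time. We ask what can be achieved in polynomial time in the favorable case where $r$ is a small constant.

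The two problems were later studied under the names of job grouping and batch selection [5,6,12]. It is NP-complete to decide whether two modules suffice [5]. Crama and van de Klundert [6] showed that the usual heuristics behave poorly in the worst case, and related the problems to maximum clique and set covering. The OTMP with unit profits is also known as the densest $k$-subhypergraph problem [4], for which conditional lower bounds in terms of $m$ and of $k$ are given in [1] and [11]. Lower bounds in terms of $n$ come from biclique problems. A ratio $n^{\varepsilon}$ is impossible for some $\varepsilon>0$ if NP has no randomized subexponential algorithms [14]. The ratio $n^{1-\varepsilon}$ is impossible under the small set expansion hypothesis and NP $\not\subset$ BPP [10]. We know of no earlier lower bound which grows as a power of $n$ on instances where a bounded number of modules suffice.

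In this paper, we determine the exponent for every fixed $r$. Suppose that $r$ modules process all but at most $s$ parts. We find in polynomial time a module which processes at least $\frac1r(n/(s+1))^{1/r}-2$ parts. We then show that $(n/(s+1))^{1/r}(\log n)^{13}$ parts cannot be guaranteed, assuming that 3SAT with $L$ clauses has no randomized $2^{O(L^{0.99})}$ time algorithm. The hard instances have unbounded $k$ and up to $2^{(\log n)^8}$ tools. Under this assumption, the two extreme cases are as follows.

(1) For the OPGP with optimum at most $r$, where $r\ge2$, the best polynomial time guarantee is $n^{1-1/r}$ modules, up to a polylogarithmic factor. Thus about $\sqrt n$ modules are unavoidable even when two would do.

(2) For the OTMP, even when one module processes 99% of the parts, no polynomial time algorithm can guarantee more than a polylogarithmic number of parts.

The algorithm is given in Section 3. Its recursion resembles the coloring algorithm of Wigderson [13]. The lower bound is proved in Sections 4–6. It starts from a graph of partial assignments and a product inequality, both adapted from Manurangsi [9]. Sampling such a graph at random follows [2,3]. For graphs derived from the planted clique problem, Manurangsi, Rubinstein and Schramm [11] proved that small subgraphs are sparse. We need a property of this kind from a worst-case assumption, and for subgraphs far larger than the hidden clique. This is proved in Section 4. In Section 5 we take small cliques as tools, so that a large clique specifies the tools to be *left out* of the magazine.

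## 2. Description of the Problem

As in [8], let $M=\{1,\dots,m\}$ be the set of tools and $N=\{1,\dots,n\}$ the set of parts. Part $j$ needs the tools $I(j)\subset M$, and tool $i$ is needed by the parts $J(i)\subset N$. A module is a set $S\subset M$ with $|S|\le k$. It *processes* part $j$ if $I(j)\subset S$. All profits are equal to 1, so the OTMP is

$$(P_0)\qquad \text{maximize } |\{j\in N\mid I(j)\subset S\}|\quad\text{subject to } S\subset M,\ |S|\le k .$$

We call a set $N'\subset N$ *$(r,s)$-coverable* if there are $r$ modules such that all but at most $s$ parts of $N'$ are processed by one of them. An instance is $(r,s)$-coverable if $N$ is. Thus $(r,0)$-coverability means that the OPGP has optimum at most $r$, and $(1,s)$-coverability means that $(P_0)$ has optimum at least $n-s$.

Polynomial time means time polynomial in $m+n$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. For $0<\beta<1$, consider the following hypothesis.

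**Hypothesis H($\beta$).** No randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3SAT formulas with $L$ clauses in time $2^{O(L^\beta)}$.

Our main lower bound uses only H(0.99). The assertion that H($\beta$) holds for all $\beta<1$ is the randomized form of the Almost-Exponential Time Hypothesis in the revised version of [9]. That version reports a recent refutation of the original Exponential Time Hypothesis. The running time in the refutation is of the form $2^{L^{1-o(1)}}$, so it does not contradict any H($\beta$).

## 3. Algorithm for Finding a Tool Module

Fix integers $s\ge0$ and $w\ge1$, and let

$$\sigma_r=(s+1)\,r!\,(w+1)^r,\qquad r=0,1,2,\dots$$

The following algorithm looks for a module which processes $w$ parts of a set $N'$ with $|N'|\ge\sigma_r$. It rests on a dichotomy. If every frequently used tool belongs to all $r$ covering modules, then we may load these tools and choose the parts which need the fewest others. Otherwise, the parts which need one of these tools form a large set for which $r-1$ modules are enough.

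**Algorithm A$(N',r)$.**

(step 1) Let $C=\{i\in M\mid |J(i)\cap N'|\ge\sigma_{r-1}\}$.

(step 2) Let $F$ consist of $w$ parts of $N'$ with the smallest values of $|I(j)\setminus C|$, and let $S=\bigcup_{j\in F}I(j)$. If $|S|\le k$, output $S$ and stop the whole computation.

(step 3) If $r\ge2$, call A$(N'\cap J(i),\,r-1)$ for each $i\in C$.

**Lemma 1.** If $r\ge1$, $N'$ is $(r,s)$-coverable and $|N'|\ge\sigma_r$, then A$(N',r)$ outputs a module which processes at least $w$ parts of $N'$.

*Proof:* Every output has the stated property, so we only show that there is an output. We use induction on $r$. Let $S_1,\dots,S_r$ be modules which process all but at most $s$ parts of $N'$.

(1) Suppose that some $i\in C$ is missing from one of these modules. That module processes no part of $J(i)$. Hence $N'\cap J(i)$ is $(r-1,s)$-coverable, and it has at least $\sigma_{r-1}$ elements. For $r=1$ this is impossible, since $\sigma_0>s$. For $r\ge2$ the induction hypothesis applies to one of the calls in step 3.

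(2) Suppose that $C$ is contained in all $r$ modules. Let $N''$ be the set of parts of $N'$ which they process. Since $r\sigma_{r-1}>s$,

$$|N''|\ge\sigma_r-s=r(w+1)\sigma_{r-1}-s\ge rw\sigma_{r-1}.$$

The modules contain at most $r(k-|C|)$ tools outside $C$, and each such tool is needed by fewer than $\sigma_{r-1}$ parts of $N'$. Therefore

$$\sum_{j\in N''}|I(j)\setminus C|\le r(k-|C|)\sigma_{r-1}.$$

Thus the average of $|I(j)\setminus C|$ over $N''$ is at most $(k-|C|)/w$. As $|N''|\ge w$, the $w$ smallest values over $N'$ have sum at most $k-|C|$. Hence $|S|\le k$ in step 2. □

**Theorem 1.** Fix $r\ge1$. Given $s$ and an $(r,s)$-coverable instance, we can find in polynomial time a module which processes at least

$$\left\lfloor\left(\frac{n}{r!\,(s+1)}\right)^{1/r}\right\rfloor-1$$

parts.

*Proof:* Let $w$ be the displayed number. We may assume $w\ge1$. Then $n\ge\sigma_r$, and Lemma 1 applies to $N$. There are at most $1+m+\dots+m^{r-1}$ calls, each taking polynomial time. □

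If $s$ is unknown, all its values can be tried.

**Corollary 1.** Fix $r\ge2$. If $r$ modules suffice to process all parts, then we can find in polynomial time at most $6r\,n^{1-1/r}$ modules which process all parts.

*Proof:* We repeatedly find a module and remove the parts which it processes. The remaining set is always $(r,0)$-coverable. In particular, every single part fits in the magazine.

Suppose that $x$ parts remain, and put $y=(x/r!)^{1/r}\ge x^{1/r}/r$. By Theorem 1 we can remove at least $\max(1,\lfloor y\rfloor-1)\ge y/3$ parts. Divide the unit cost of this module equally among them. If the parts are numbered $n,n-1,\dots,1$ in order of removal, then the part numbered $x$ pays at most $3r\,x^{-1/r}$. The total is at most

$$3r\int_0^n x^{-1/r}\,dx\le6r\,n^{1-1/r}.\qquad\square$$

## 4. A Random Graph for a 3SAT Formula

In this section we construct a graph which has a large clique if a given formula is satisfiable, and whose small subgraphs are all sparse otherwise. The only external result which we use is the following theorem of Dinur [7], in the form stated in [9, Theorem 6].

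**PCP Theorem.** There are constants $\varepsilon_0>0$ and $d_0$, and a polynomial time algorithm which transforms a 3SAT formula $\varphi$ with $L$ clauses into a 3SAT formula $\psi$ with $O(L(\log L)^{O(1)})$ clauses, such that the following hold. Each variable of $\psi$ occurs in at most $d_0$ clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least a fraction $\varepsilon_0$ of the clauses of $\psi$.

Let $h$ be the number of variables occurring in $\psi$. Then $\psi$ has at least $h/3$ clauses. By taking disjoint copies of $\psi$, we may assume that $h\ge L$, while still $h=O(L(\log L)^{O(1)})$. Fix a rational number $\eta$ with $0<\eta\le\varepsilon_0/(3d_0)$.

We consider subsets of the $2h$ literals. A set is *forbidden* if it consists of a variable and its negation, or of the negations of all literals of one clause. A forbidden set has at most three elements. A set is *admissible* if it contains no forbidden set. Two sets $A,B$ are *compatible* if no literal of $A$ has its negation in $B$.

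**Lemma 2.** If $\varphi$ is satisfiable, there is an admissible set of $h$ literals. Otherwise every admissible set has at most $(1-\eta)h$ literals.

*Proof:* For the first statement, take the true literals of a satisfying assignment of $\psi$. For the second, an admissible set of $h-y$ literals assigns values to all but $y$ variables. Extend it to a full assignment. By admissibility, each violated clause contains one of these $y$ variables. Hence $d_0y\ge\varepsilon_0h/3$. □

Now fix an integer $r\ge1$ and positive rational constants $\alpha,\gamma,\tau$ with

$$\tau<\gamma,\qquad 6\gamma+\alpha<1.\tag{4.1}$$

The main case is $\gamma=1/7$ and $\alpha=\tau=1/8$. Asymptotic notation refers to $h\to\infty$. Define

$$\rho=\frac1{\lceil h^\gamma\rceil},\qquad a=(1-\rho)^h,\qquad g=\frac{\eta\rho^3h}{3},$$

$$\Delta=\left\lceil\frac{8h}{g}\right\rceil,\qquad c=\left\lceil\frac{48\rho h}{g}\right\rceil,\qquad d=8c\Delta,$$

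$$n=2^{\lceil h^\alpha\rceil},\qquad b=n^2,\qquad t=\lceil h^\tau\rceil+1,\qquad q=2d\left\lceil b^{1/(t-1)}\right\rceil,\qquad p=\left\lceil\frac{2rq}{a}\right\rceil .$$

The graph will have $p$ vertices. In the satisfiable case it will contain $r$ disjoint cliques of size $q$. In the other case every subgraph on at most $b$ vertices will have a vertex of degree less than $d$.

We have

$$g=\Theta(h^{1-3\gamma}),\quad \Delta=\Theta(h^{3\gamma}),\quad d=\Theta(h^{5\gamma}),\quad \ln q=o(h^\alpha).$$

Also $2rq\le pa\le3rq$ and $\ln(1/a)\le2\rho h$. By (4.1), the following inequalities therefore hold for all large $h$:

$$\Delta\ge8,\qquad q\ge2t,\qquad n\ge33\,q\ln n,\tag{4.2}$$

$$\ln p\le3\rho h,\qquad (pa)^2\le e^{g/2},\qquad b^\Delta\le e^{g/8}.\tag{4.3}$$

For the last one, note that $\Delta\ln b=O(h^{3\gamma+\alpha})=o(g)$.

Let $X$ be a random set which contains each literal independently with probability $\rho$. For a set $A$ of literals, put

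$$f(A)=\Pr[\,X\subset A\text{ and }X\text{ is admissible}\,].$$

The next lemma is a version of [9, Lemma 9] for independent sampling.

**Lemma 3.** If $\varphi$ is unsatisfiable and $A,B$ are compatible, then $f(A)f(B)\le a^2e^{-g}$.

*Proof:* The set $B$ avoids the negations of the literals of $A$, so $y=2h-|A|-|B|\ge0$. We may assume $|A|\ge|B|$, so that $|A|\ge h-y/2$.

Take a maximal collection of pairwise disjoint forbidden subsets of $A$, and let $\nu$ be their number. Removing them from $A$ leaves an admissible set. By Lemma 2, $|A|-3\nu\le(1-\eta)h$, and hence

$$\nu\ge\frac{\eta h}{3}-\frac y6 .$$

Each of these $\nu$ sets lies in $X$ with probability at least $\rho^3$. These events and the event $X\subset A$ are mutually independent. Thus

$$f(A)\le(1-\rho)^{2h-|A|}(1-\rho^3)^\nu,\qquad f(B)\le(1-\rho)^{2h-|B|}.$$

Multiplying, we obtain

$$f(A)f(B)\le a^2(1-\rho)^y e^{-\rho^3\nu}\le a^2\exp(-\rho y-g+\rho^3y/6)\le a^2e^{-g}.\qquad\square$$

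Let $X_1,\dots,X_p$ be independent copies of $X$. Define the graph $G$ on $V=\{1,\dots,p\}$ by joining distinct $u$ and $v$ when $X_u$ and $X_v$ are both admissible and are compatible with each other.

**Theorem 2.** With probability $1-o(1)$ the following holds.

(a) If $\varphi$ is satisfiable, then $G$ has a clique with more than $rq$ vertices.

(b) If $\varphi$ is unsatisfiable, then every nonempty $W\subset V$ with $|W|\le b$ contains a vertex with fewer than $d$ neighbors in $W$.

*Proof:* By Chebyshev's inequality, a binomial variable with mean $\mu>0$ is at most $\mu/2$ with probability at most $4/\mu$. We use this fact in both parts.

(a) Let $A$ be an admissible set of $h$ literals. The vertices $v$ with $X_v\subset A$ form a clique. Their number is binomial with mean $pa\ge2rq$, so it exceeds $rq$ with probability $1-o(1)$.

(b) Call a set $A$ of literals *light* if $pf(A)\le e^{-g/4}$. This notion does not depend on the samples. For compatible $A$ and $B$, Lemma 3 and (4.3) give $pf(A)\cdot pf(B)\le e^{-g/2}$. Hence at least one of any two compatible sets is light.

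For $U\subset V$, let $B(U)=\bigcup_{u\in U}X_u$. Let $A(U)$ be the set of literals whose negations are not in $B(U)$. These two sets are compatible. We first show that two events are unlikely.

Let $\mathcal E_1$ be the event that some light set contains $X_u$ for $\Delta$ distinct vertices $u$ with $X_u$ admissible. There are $4^h$ sets of literals, so

$$\Pr[\mathcal E_1]\le4^h\left(e^{-g/4}\right)^\Delta\le4^he^{-2h}=o(1).$$

Let $\mathcal E_2$ be the event that there are disjoint $Y,Z\subset V$, with $1\le|Y|\le b$ and $|Z|=c|Y|$, such that every $v\in Z$ satisfies the following condition:

$$X_v\text{ is admissible, and }X_v\subset A(U)\text{ for some }U\subset Y\text{ with }|U|=\Delta\text{ and }A(U)\text{ light.}\tag{4.4}$$

Fix $Y$ and $Z$, and condition on the sets $X_u$, $u\in Y$. All sets $A(U)$ with $U\subset Y$ are then determined. The events (4.4) for $v\in Z$ are independent. By (4.3), each has probability at most

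$$b^\Delta e^{-g/4}/p\le e^{-g/8}/p .$$

There are at most $p^{y}p^{cy}$ pairs $(Y,Z)$ with $|Y|=y$. Since $cg/8\ge6\rho h\ge2\ln p$, we get

$$\Pr[\mathcal E_2]\le\sum_{y\ge1}\left(pe^{-cg/8}\right)^y\le\sum_{y\ge1}p^{-y}=o(1).$$

Now fix samples for which neither event occurs. Suppose that $1\le|W|\le b$ and that every vertex of $W$ has at least $d$ neighbors in $W$. Put each vertex of $W$ into a set $Y$ independently with probability $1/(4c)$. Let $Z^*$ be the set of vertices of $W\setminus Y$ with at least $\Delta$ neighbors in $Y$.

A vertex of $W$ lies outside $Y$ with probability at least $3/4$. Independently of this, its number of neighbors in $Y$ is binomial with mean at least $d/(4c)=2\Delta$. This number is at least $\Delta$ with probability at least $1-2/\Delta\ge3/4$. Hence

$$\mathbb E|Z^*|\ge\tfrac9{16}|W|>\tfrac14|W|=c\,\mathbb E|Y|.$$

Choose $Y$ with $|Z^*|>c|Y|$. Then $Z^*$ is nonempty, and so is $Y$. Choose $Z\subset Z^*$ with $|Z|=c|Y|$.

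Let $v\in Z$, and let $U$ consist of $\Delta$ of its neighbors in $Y$. By the definition of $G$, the sets $X_v$ and $X_u$ $(u\in U)$ are admissible, and $X_v\subset A(U)$. Since $\mathcal E_1$ does not occur, $B(U)$ is not light. Therefore $A(U)$ is light, and $v$ satisfies (4.4). Thus $\mathcal E_2$ occurs, a contradiction. □

## 5. Construction of the Tools and Parts

We now turn $G$ into an instance with $n$ parts. The construction has one more parameter, an integer $\ell$ with $1\le\ell\le11n$. Let $\theta=1/(\ell q)$.

**Construction B.**

(step 1) Let $M$ be the set of cliques of $G$ with exactly $t$ vertices, and let $k=|M|-\binom qt$.

(step 2) If $k\le0$, output instead the instance with magazine size 1 in which each of $n$ parts needs one tool of its own, and stop.

(step 3) For each $j=1,\dots,n$, choose a set $R_j\subset V$ by including each vertex with probability $\theta$, all choices being independent. Let

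$$I(j)=\{T\in M\mid T\cap R_j\ne\emptyset\}.$$

Rational probabilities can be simulated by fair coins with negligible total error. By (4.3), $p^t\le e^{3\rho ht}$, and $\alpha<1-\gamma$ by (4.1). Hence the size of the instance and the time needed to construct it from $\varphi$ are both

$$2^{O(h^{1-\gamma+\tau})}.\tag{5.1}$$

Every module must omit at least $\binom qt$ tools. In the satisfiable case the omitted tools can be confined to $q$ vertices, and few parts are affected. The next lemma shows that in the other case they are spread over many vertices.

**Lemma 4.** Suppose that the conclusion of Theorem 2(b) holds. Then any $\binom qt$ distinct cliques of size $t$ cover more than $b$ vertices.

*Proof:* Let $|W|\le b$. Delete the vertices of $W$ one by one, always choosing a vertex with fewer than $d$ remaining neighbors. Count each $t$-clique in $W$ at its first deleted vertex. This shows that $W$ contains at most $b\,d^{t-1}/(t-1)!$ such cliques. On the other hand, by $q\ge2t$ and the definition of $q$,

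$$\binom qt>\binom{q-1}{t-1}\ge\frac{(q/2)^{t-1}}{(t-1)!}\ge\frac{b\,d^{t-1}}{(t-1)!}.\qquad\square$$

**Theorem 3.** Let $w=\lceil9\rho h\rceil\,q\ell$.

(a) If $\varphi$ is satisfiable, then with probability at least $0.9-o(1)$ there are $r$ modules which together process all but at most $10n/\ell^r$ parts.

(b) If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every module processes fewer than $w$ parts.

*Proof:* Fix a graph $G$ satisfying the conclusion of Theorem 2.

(a) Since $G$ has a clique with more than $rq$ vertices, $|M|>\binom qt$ and step 2 does not apply. Choose disjoint cliques $K_1,\dots,K_r$ of size $q$. Let $S_i$ consist of all tools except the $t$-subsets of $K_i$. Then $|S_i|=k$, and $S_i$ processes part $j$ whenever $R_j\cap K_i=\emptyset$.

The set $R_j$ meets $K_i$ with probability at most $q\theta=1/\ell$. These events are independent for $i=1,\dots,r$, because the cliques are disjoint. Hence the expected number of parts processed by none of $S_1,\dots,S_r$ is at most $n/\ell^r$. Markov's inequality gives the assertion.

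(b) If step 2 applies, every module processes at most one part, and we are done. Otherwise, suppose that a module $S$ processes a set $F$ of $w$ parts. Each tool outside $S$ is disjoint from $R_j$ for all $j\in F$. There are at least $\binom qt$ such tools. By Lemma 4, some set of $b$ vertices is disjoint from all $R_j$, $j\in F$.

The probability that such $w$ parts and $b$ vertices exist is at most

$$n^wp^b(1-\theta)^{wb}\le\exp(w\ln n+b\ln p-\theta wb).\tag{5.2}$$

By (4.2) and (4.3),

$$\theta b=\frac{n^2}{\ell q}\ge\frac n{11q}\ge3\ln n,\qquad \theta w\ge9\rho h\ge3\ln p .$$

Therefore (5.2) is at most $\exp(-\theta wb/3)=o(1)$. □

## 6. Lower Bounds for the OTMP and the OPGP

**Theorem 4.** Assume H(0.99). Fix $r\ge1$ and an integer-valued function $s=s(n)$ with $0\le s<n$, computable in time polynomial in $n$. Consider the following two types of instances.

(Y) The instance is $(r,s)$-coverable.

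(N) Every module processes fewer than $\left(\dfrac n{s+1}\right)^{1/r}(\log n)^{13}$ parts.

Then no randomized polynomial time algorithm, for all large $n$, accepts the instances of type (Y) and rejects those of type (N), each with probability at least $2/3$. This remains true if only instances with $\log m\le(\log n)^8$ are considered.

*Proof:* Take $\gamma=1/7$ and $\alpha=\tau=1/8$. Then $6\gamma+\alpha=55/56$, so (4.1) holds. Given $\varphi$, apply Construction B with

$$\ell=\left\lceil\left(\frac{11n}{s+1}\right)^{1/r}\right\rceil .$$

We have

$$\ell\le11n,\qquad \frac{10n}{\ell^r}<s+1,\qquad \ell\le12\left(\frac n{s+1}\right)^{1/r}.$$

If $\varphi$ is satisfiable, then by Theorem 3(a) the instance is of type (Y) with probability at least $0.9-o(1)$.

Since $\alpha=\tau$, we have $b^{1/(t-1)}=4$ and $q=8d$. As $h\le(\log n)^8$,

$$w/\ell=O\!\left(h^{1-\gamma}h^{5\gamma}\right)=O\!\left(h^{11/7}\right)=O\!\left((\log n)^{88/7}\right)=o\!\left((\log n)^{13}\right).$$

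If $\varphi$ is unsatisfiable, then by Theorem 3(b) the instance is of type (N) with probability $1-o(1)$.

By (5.1), the instance has size $2^{O(h^{55/56})}$. In particular, $\log m\le h\le(\log n)^8$ for large $h$. Suppose that an algorithm as in the statement exists, and reduce its error probability to $0.01$ by repetition. Applied to this instance, it decides the satisfiability of every sufficiently large $\varphi$ with error probability less than $1/3$. Since $55/56<0.99$, the total time is $2^{O(h^{55/56})}=2^{O(L^{0.99})}$. This contradicts H(0.99). □

The number of parts which a proposed module processes is easy to count. Hence, under H(0.99), no polynomial time algorithm can always *find* a module with $(n/(s+1))^{1/r}(\log n)^{13}$ parts in an $(r,s)$-coverable instance. Thus Theorem 1 is best possible up to a polylogarithmic factor.

**Corollary 2.** Assume H(0.99), and fix $r\ge2$. No randomized polynomial time algorithm finds with probability at least $2/3$, for every instance with large $n$ in which $r$ modules suffice, a grouping with at most $n^{1-1/r}/(\log n)^{13}$ modules.

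*Proof:* Such a grouping contains a module which processes at least $n^{1/r}(\log n)^{13}$ parts. Running the algorithm and checking its output would contradict Theorem 4 with $s=0$. □

**Corollary 3.** Assume H(0.99). No randomized polynomial time algorithm approximates the OTMP within the factor $n/(\log n)^{14}$ for all large $n$, even if all profits are 1 and some module processes at least 99% of the parts.

*Proof:* Take $r=1$ and $s=\lfloor n/100\rfloor$. In case (N), every module processes fewer than $100(\log n)^{13}$ parts. In case (Y), such an algorithm would find a module with at least $0.99(\log n)^{14}$ parts. This contradicts Theorem 4. □

The same construction allows a weaker hypothesis at the cost of a larger power of $\log n$. With a stronger hypothesis it allows far fewer tools.

**Theorem 5.** Let $r$ and $s$ be as in Theorem 4.

(a) Assume H($\beta$) for some $\beta>5/6$. Then the first assertion of Theorem 4 holds with 13 replaced by a constant depending only on $\beta$.

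(b) Assume H($\beta$) for all $\beta<1$, and let $\varepsilon>0$. Then the first assertion of Theorem 4 holds with $(\log n)^{13}$ replaced by $n^\varepsilon$, even for instances with $\log m\le(\log n)^{1+\varepsilon}$.

*Proof:* We repeat the proof of Theorem 4 with the same formula for $\ell$ and with other constants.

(a) Choose a rational $\alpha=\tau\in(0,1/12)$ with $5/6+2\alpha<\beta$, and let $\gamma=1/6-\alpha$. Then (4.1) holds. The exponent of $h$ in (5.1) is $5/6+2\alpha<\beta$. Again $q=8d$, so

$$w/\ell=O(h^{1+4\gamma})=o(h^2)=o\!\left((\log n)^{2/\alpha}\right).$$

(b) Choose a rational $\gamma\in(0,1/7)$ with $1/(1-7\gamma)<1+\varepsilon$. Let $\alpha=1-7\gamma$ and $\tau=\gamma/2$. Then (4.1) holds, and the exponent of $h$ in (5.1) is $1-\gamma/2<1$. For large $h$,

$$\log m\le h\le(\log n)^{1/\alpha}\le(\log n)^{1+\varepsilon}.$$

Finally, $\ln q=o(h^\alpha)$ gives $w/\ell=n^{o(1)}$. □

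## 7. Concluding Remarks

When a fixed number $r\ge2$ of modules suffice, exact solutions of the OTMP yield a grouping with $O(\log n)$ modules. Under H(0.99), the best polynomial time guarantee is $n^{1-1/r}$ modules, up to a polylogarithmic factor. This limit applies to every polynomial time variant of the method of [8], such as stopping the branch and bound search early, strengthening its relaxation, or grouping parts by their Hamming distances.

The bound computed by column generation is hard to estimate for the same reason. In case (Y) of Theorem 4 with $s=0$, the LP relaxation of the set covering problem of [8] has value at most $r$. In case (N), adding its $n$ covering constraints shows that every feasible solution has value greater than $n^{1-1/r}/(\log n)^{13}$.

These are worst-case asymptotic statements, and they do not conflict with the good running times reported in [8]. Two questions remain open:

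(1) Do the same exponents follow from P $\ne$ NP alone?

(2) What are the best exponents when $m$ is bounded by a fixed polynomial in $n$? Theorem 5(b) approaches this range but does not reach it.
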